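# A Short Proof that Compilability Classes Determine Relative Space Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Cadoli, Donini, Liberatore, and Schaerf showed that the space efficiency of propositional knowledge representation formalisms can be compared through the compilability classes built on the polynomial hierarchy. A formalism in such a class has a polynomial-size reduction to every formalism that is hard for the class. Unless the hierarchy collapses, a hard formalism has no such reduction to one in a lower class. Both statements hold for reductions that preserve models, and for reductions that preserve theorems (on the variables of the knowledge base, and no longer than it). We give a single self-contained proof for models and theorems. The first statement follows by composing two circuits. The second follows by composing three and guessing the result, and it also covers incomparable classes. No earlier result on compilability or advice classes is used.

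## 1. Introduction

Two formalisms for propositional knowledge representation (PKR) may need very different amounts of space for the same information. One way to compare them is to ask whether every knowledge base of the first can be replaced by a knowledge base of the second that is only polynomially larger. In the framework of Cadoli, Donini, Liberatore, and Schaerf (2000), the replacement comes with a small circuit, which turns questions about the old knowledge base into questions about the new one.

This circuit may depend on the old knowledge base. It can therefore carry the whole of it, as the following example shows.

**Example 1** *Each day, a canteen chooses a set $x$ of rules among*

$$\gamma_1=soup\vee pasta,\qquad \gamma_2=\neg soup\vee\neg pasta,\qquad \gamma_3=\neg pasta\vee cheese.$$

*With new letters $s_1,s_2,s_3$, the single formula $K=\bigwedge_i(s_i\rightarrow\gamma_i)$ serves for all days. Indeed, a meal $M$ satisfies $x$ if and only if $M\cup\{s_i\mid\gamma_i\in x\}$ satisfies $K$. The rules of the day have moved from the knowledge base into the question.*

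Such selector letters are familiar from hardness proofs (e.g., Cadoli et al., 2000, Theorem 13). We make the same move for an arbitrary formalism, and organize the whole comparison around it.

### 1.1 State of the Art

The main result of Cadoli et al. (2000) consists of their Theorems 4–7, which are proved separately. Theorems 4 and 6 give reductions, for models and for theorems respectively. Theorems 5 and 7 exclude them. Together, the four proofs draw on five results established elsewhere:

1. the length of a query may be replaced by an upper bound during preprocessing;
2. a complete problem, paired with an empty fixed part, is complete for the corresponding compilability class;
3. compilability classes are closed under their reductions;
4. an inclusion between compilability classes yields one between advice classes;
5. the relevant inclusions between advice classes collapse the polynomial hierarchy.

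The first four belong to the theory of compilability (Cadoli, Donini, Liberatore, & Schaerf, 1996, 2002). The fifth is due to Karp and Lipton (1980) and Yap (1983). Chen (2015) rebuilt the theory with a simpler notion of reduction, but his separation theorem also passes through advice classes and quotes the collapse. We know of no shorter treatment of Theorems 4–7 than the original one.

### 1.2 Goal

We want to derive all four theorems from the definitions, using only textbook properties of circuits and of the polynomial hierarchy.

### 1.3 Results

Let C be a class of the polynomial hierarchy. Membership in its compilability class gives circuits that lead *out of* a formalism, to an ordinary language in C. Hardness gives circuits that lead *into* a formalism, from any language in C.

Going out of one formalism and into another produces a reduction (Theorem 1). Going into a formalism, along a reduction, and out again produces circuits between ordinary languages. If the class of the first formalism is not contained in that of the second, guessing these circuits collapses the hierarchy (Theorem 2).

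None of the five results above is invoked. What remains of the first four is one padding step, and the fifth is replaced by one quantified formula, which we verify in full.

### 1.4 Outline

Sections 2–4 recall the definitions. Section 5 contains the entire proof. Section 6 draws two consequences, and Section 7 discusses the origin of the ideas.

## 2. Notations and Assumptions

A formalism $F$ has a set of strings, called *knowledge bases*, and specifies their models, their theorems, or both. We fix one of two tasks throughout, model checking or inference. A *query* for a knowledge base $x$ is an interpretation in the first case and a propositional formula in the second. We write

$$S_F=\{\langle x,y\rangle\mid x \text{ is a knowledge base of } F,\text{ and the query } y \text{ is a model (respectively, a theorem) of } x\}.$$

The queries are those of Cadoli et al. (2000, Assumption 1 and Definitions 8 and 9).

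**Assumption 1** *Queries for $x$ are on the variables of $x$ and have length at most $|x|$.*

For interpretations, written with one bit per variable, the length bound is automatic. As in the original proofs, reductions are understood to return well-formed knowledge bases and queries. A remark at the end of Section 5 covers reductions that need not do so.

The classes $\mathrm C,\mathrm C_1,\mathrm C_2$ range over the classes $\Delta^p_k,\Sigma^p_k,\Pi^p_k$ ($k\ge1$) of the polynomial hierarchy, where $\Delta^p_1=\mathrm P$ (Stockmeyer, 1976; Wrathall, 1976). They are closed under union, intersection, and polynomial-time many-one reductions, and

$$\Delta^p_k\subseteq\Sigma^p_k\cap\Pi^p_k,\qquad \Sigma^p_k\cup\Pi^p_k\subseteq\Delta^p_{k+1}.$$

We use the description of $\Sigma^p_k$ and $\Pi^p_k$ by alternating quantifiers. The hierarchy *collapses* if $\Pi^p_j\subseteq\Sigma^p_j$ for some $j$.

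Circuits read and write strings of bounded length, with unused positions filled by blanks. The size of a circuit is the length of its description. Circuits can be composed, and they can be evaluated in polynomial time. If $g$ is computable in polynomial time and $a$ is a string, then $y\mapsto g(a,y)$ is computed on $|y|\le m$ by a circuit of size polynomial in $|a|+m$.

## 3. Compilability Classes

A function is *poly-size* if the length of its value is polynomially bounded in the lengths of its arguments, with numbers written in unary. It need not be computable. A *language of pairs* is a set of pairs of strings. The following are Definitions 5–7 of Cadoli et al. (2000).

**Definition 1 (Membership)** *A language of pairs $S$ is in $\|{\leadsto}\mathrm C$ if there are a poly-size function $c$ and a language of pairs $S'\in\mathrm C$ such that, for all $x$ and $y$,*

$$\langle x,y\rangle\in S\iff\langle c(x,|y|),y\rangle\in S'.$$

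**Definition 2 (Hardness)** *A language of pairs $S$ is $\|{\leadsto}\mathrm C$-hard if for every $T\in\|{\leadsto}\mathrm C$ there are poly-size functions $f_1,f_2$ and a polynomial-time function $g$ such that, for all $x$ and $y$,*

$$\langle x,y\rangle\in T\iff\langle f_1(x,|y|),\,g(f_2(x,|y|),y)\rangle\in S.$$

*It is $\|{\leadsto}\mathrm C$-complete if it also belongs to $\|{\leadsto}\mathrm C$.*

According to the task, $F$ is said to be in *model*-C or in *thm*-C when $S_F\in\|{\leadsto}\mathrm C$. Hardness and completeness of $F$ likewise refer to $S_F$.

## 4. Reductions among Formalisms

Model preservation and theorem preservation (Cadoli et al., 2000, Definitions 8 and 9) are the two cases of one definition.

**Definition 3 (Preserving reduction)** *A preserving reduction from $F_1$ to $F_2$ is a poly-size map $f$ from knowledge bases of $F_1$ to knowledge bases of $F_2$, together with circuits $h_x$ of size polynomial in $|x|$, such that for every knowledge base $x$ and every query $y$ for $x$,*

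$$\langle x,y\rangle\in S_{F_1}\iff\langle f(x),h_x(y)\rangle\in S_{F_2}.$$

## 5. Comparing Space Efficiency

We first turn membership and hardness into circuits. As in Example 1, the circuit for membership packs the knowledge base together with the query.

**Lemma 1 (Out)** *Let $S\in\|{\leadsto}\mathrm C$. There are a binary language $D\in\mathrm C$, a polynomial $p$, and circuits $e_{x,m}$ of size polynomial in $m$ such that, whenever $|x|,|y|\le m$, the string $e_{x,m}(y)$ has exactly $p(m)$ bits and*

$$\langle x,y\rangle\in S\iff e_{x,m}(y)\in D.$$

*Proof.* Take $c$ and $S'$ from Definition 1, write $[a,y]$ for a standard binary encoding of a pair, and let

$$D=\{[a,y]10^j\mid\langle a,y\rangle\in S',\ j\ge0\}.$$

The last 1 marks the padding, so the pair is uniquely recoverable in polynomial time and $D\in\mathrm C$. Choose $p(m)$ greater than the length of $[c(x,|y|),y]$ for all $|x|,|y|\le m$. The circuit $e_{x,m}$ has the $m+1$ strings $c(x,0),\dots,c(x,m)$ built in. On input $y$ it returns the string $[c(x,|y|),y]10^j$ of length $p(m)$. ∎

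**Lemma 2 (In)** *Let $S$ be $\|{\leadsto}\mathrm C$-hard and let $A\in\mathrm C$ be a binary language. There are strings $K_n$ and circuits $d_n$, of size polynomial in $n$, such that for all $w\in\{0,1\}^n$,*

$$w\in A\iff\langle K_n,d_n(w)\rangle\in S.$$

*Proof.* Let $\epsilon$ be the empty string. The language $\{\epsilon\}\times A$ is in $\|{\leadsto}\mathrm C$, with $c(x,n)=x$. Apply Definition 2 to it, and put $K_n=f_1(\epsilon,n)$ and $d_n(w)=g(f_2(\epsilon,n),w)$. ∎

Composing the two circuits proves Theorems 4 and 6 of Cadoli et al. (2000).

**Theorem 1** *If $S_{F_1}\in\|{\leadsto}\mathrm C$ and $S_{F_2}$ is $\|{\leadsto}\mathrm C$-hard, then there is a preserving reduction from $F_1$ to $F_2$.*

*Proof.* Apply Lemma 1 to $S_{F_1}$, and then Lemma 2 to $S_{F_2}$ with $A=D$. Given a knowledge base $x$, let $m=|x|$ and $n=p(m)$. Every query $y$ for $x$ has $|y|\le m$, so

$$\langle x,y\rangle\in S_{F_1}\iff e_{x,m}(y)\in D\iff\langle K_n,d_n(e_{x,m}(y))\rangle\in S_{F_2}.$$

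Take $f(x)=K_n$ and $h_x=d_n\circ e_{x,m}$. Both have size polynomial in $|x|$. ∎

Composing in the opposite order proves their Theorems 5 and 7, which are the case $\mathrm C_2\subsetneq\mathrm C_1$ of the next statement.

**Theorem 2** *Let $S_{F_1}$ be $\|{\leadsto}\mathrm C_1$-hard, let $S_{F_2}\in\|{\leadsto}\mathrm C_2$, and let $\mathrm C_1\not\subseteq\mathrm C_2$. If there is a preserving reduction from $F_1$ to $F_2$, then the polynomial hierarchy collapses.*

*Proof.* Let $f$ and $h_x$ form the reduction. Apply Lemma 1 to $S_{F_2}$, obtaining $D\in\mathrm C_2$. Given any binary language $A\in\mathrm C_1$, apply Lemma 2 to $S_{F_1}$ and $A$. Let $m$ be a polynomial in $n$ that bounds $|f(K_n)|$ and the output length of $h_{K_n}$. The circuit $r_n=e_{f(K_n),m}\circ h_{K_n}\circ d_n$ has size at most $s(n)$ for some polynomial $s$. Each of its three stages preserves the answer, so

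$$w\in A\iff r_n(w)\in D\qquad\text{for all } w\in\{0,1\}^n.\tag{1}$$

For some $k\ge1$, one of $\Sigma^p_k,\Pi^p_k$ contains $\mathrm C_2$ and the other is contained in $\mathrm C_1$. Indeed, by the inclusions of Section 2, a class not contained in $\Sigma^p_k$ contains $\Pi^p_k$, and symmetrically, while a class not contained in $\Delta^p_k$ contains one of the two. Now (1) is unchanged when both $A$ and $D$ are complemented. We may therefore suppose that $D\in\Sigma^p_k$, and that circuits as in (1) exist for every binary $A\in\Pi^p_k$.

Let $L\in\Pi^p_{k+2}$ be a binary language. There are $A\in\Pi^p_k$ and an increasing polynomial $q$ such that $z\in L$ if and only if $\forall u\,\exists v\;zuv\in A$, where $u$ and $v$ have $q(|z|)$ bits. Put $n=|z|+2q(|z|)$, and let $r$ range over circuits with $n$ input bits and size at most $s(n)$. Then

$$z\in L\iff\exists r\,\Big[\;\forall u\,\exists v\;\big(r(zuv)\in D\big)\ \wedge\ \forall u\,\forall v\;\big(r(zuv)\notin D\ \vee\ zuv\in A\big)\Big].\tag{2}$$

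If $z\in L$, the circuit $r_n$ satisfies both conjuncts by (1). Conversely, the first conjunct supplies a $v$ for every $u$, and the second guarantees that $zuv\in A$ for this $v$.

Since $D\in\Sigma^p_k$ and $k\ge1$, the first conjunct is a $\Pi^p_{k+1}$ condition on $z$ and $r$. The second is a $\Pi^p_k$ condition. Hence $L\in\Sigma^p_{k+2}$, and so $\Pi^p_{k+2}\subseteq\Sigma^p_{k+2}$. ∎

**Remark.** One may prefer to let the functions of Definition 2 and the circuits $h_x$ return ill-formed strings, which count as negative instances. Both theorems remain true.

In Theorem 1, if $K_n$ is not a knowledge base, then no query for $x$ is positive. Let $f(x)$ be a fixed knowledge base, and let $h_x$ return a fixed string that is not a query for it.

In Theorem 2, if $K_n$ is not a knowledge base or $d_n(w)$ is not a query for it, then $w\notin A$. In that case let $r_n$ return a string of zeros, which lies outside the language $D$ of Lemma 1. The test has a small circuit, because the status, size, and variables of $K_n$ can be built in. Thus (1) still holds.

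## 6. Applications

For complete formalisms, the two theorems decide every comparison. In this section, $S_{F_1}$ is $\|{\leadsto}\mathrm C_1$-complete and $S_{F_2}$ is $\|{\leadsto}\mathrm C_2$-complete.

**Corollary 1** *If the polynomial hierarchy does not collapse, there is a preserving reduction from $F_1$ to $F_2$ if and only if $\mathrm C_1\subseteq\mathrm C_2$.*

*Proof.* If $\mathrm C_1\subseteq\mathrm C_2$, then $S_{F_1}\in\|{\leadsto}\mathrm C_2$ and Theorem 1 applies. Otherwise Theorem 2 applies. ∎

For instance, Cadoli et al. (2000, Theorems 14 and 15) classify skeptical default logic as thm-$\Pi^p_2$-complete and credulous default logic as thm-$\Sigma^p_2$-complete. Given this classification, neither has a theorem-preserving reduction to the other unless the hierarchy collapses.

There is also a criterion that makes no assumption on the hierarchy. Recall that $A\in\mathrm C/\mathrm{poly}$ if there are $E\in\mathrm C$ and advice strings $\alpha_n$, of length polynomial in $n$, such that $w\in A$ exactly when $\langle\alpha_{|w|},w\rangle\in E$.

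**Corollary 2** *There is a preserving reduction from $F_1$ to $F_2$ if and only if $\mathrm C_1\subseteq\mathrm C_2/\mathrm{poly}$.*

*Proof.* The derivation of (1) used no relation between the two classes. Given a reduction, the circuits $r_n$ therefore serve as advice for any $A\in\mathrm C_1$.

Conversely, apply Lemma 1 to $S_{F_1}$, and take $E\in\mathrm C_2$ and advice $\alpha_n$ for the resulting $D\in\mathrm C_1$. Let $c(x,\ell)$ consist of $e_{x,m}$ and $\alpha_{p(m)}$, where $m=\max(|x|,\ell)$. Given $c(x,|y|)$ and $y$, the condition $\langle\alpha_{p(m)},e_{x,m}(y)\rangle\in E$ is in $\mathrm C_2$, and it is equivalent to $\langle x,y\rangle\in S_{F_1}$. So $S_{F_1}\in\|{\leadsto}\mathrm C_2$, and Theorem 1 applies. ∎

For complete formalisms, Theorem 2 is thus equivalent to a statement of the Karp–Lipton type. This explains why a step such as (2) appears in its proof.

## 7. Related Work and Conclusions

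The framework and the characterization are due to Cadoli et al. (2000), and each ingredient of our proof has a precedent.

- Lemma 2 is the opening step of their proofs of Theorems 5 and 7, applied to an arbitrary language instead of a complete one.
- Lemma 1 moves preprocessed data into the varying part of an instance. This is the idea behind complete problems with an empty fixed part (Cadoli et al., 1996, 2002). A close relative is Chen's (2015, Proposition 14) description of his classes by reductions to ordinary languages parameterized by length.
- Formula (2) is a form of the argument of Karp and Lipton (1980) and Yap (1983), in which advice is guessed and then checked. Sharper collapses are known (Köbler & Watanabe, 1998), but are not needed here.
- Incomparable classes already appear in Chen's (2015, Theorem 19) separation of compilability classes.

Our contribution is to derive both halves of the characterization, for both tasks, from the same two circuits. This removes the need for complete problems, for closure properties of compilability classes, and for the transfer to advice classes.

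It also removes the difference between models and theorems. The original proof treats theorems separately because formulae of different lengths may be sent to different knowledge bases. Here, Lemma 1 gives all queries for a knowledge base the same length before hardness is applied. As a by-product, the knowledge base $f(x)$ in Theorem 1 depends only on $|x|$, so the situation of Example 1 can always be arranged when that theorem applies.
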